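# A Short Proof of Controlled Invariance for Gaussian Process State Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Griffioen, Zhong, Arcak, Zamani, and Caccamo gave matrix inequalities for designing a state-feedback controller for the posterior model of a Gaussian process state space model with stationary kernels. From any initial state in an associated ellipsoid, the controller meets polyhedral state and input constraints with a prescribed probability at each time step. We prove this theorem, with the same constants, from the convexity of a quadratic form and one use of Markov's inequality. The argument needs only a second-moment bound on the noise. We also give a short, independent proof of their general result that robust invariance implies probabilistic invariance under conditionally centered noise. Both proofs allow the bounded disturbance to depend on the state, a case that the Gaussian process application requires and that the original proof does not cover.

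## I. Introduction

Gaussian process state space models (GPSSMs) describe unknown dynamics by a learned prediction together with a state-dependent uncertainty. Since this uncertainty is unbounded, safety guarantees for such models are probabilistic. Griffioen et al. [1] obtain one by semidefinite programming. Their main result, [1, Theorem 4], produces a linear controller and an ellipsoid of initial states from which the state and input constraints hold with probability at least $p$ at each time step.

The result builds on the theory of invariant sets [2], [3] and its probabilistic counterpart [4]. Hewing et al. [5] related robust and probabilistic invariance for linear systems. Later versions treat correlated noise [6], noise with nonzero mean [7], and GPSSMs [8]. The proofs of this relationship in [1], [6], and [7] follow a common plan. They propagate the moments of the state, form a Chebyshev ellipsoid at each time, bound that ellipsoid by a Minkowski sum, and conclude by an induction on sets. In [1], a further argument shows that the matrix inequalities imply robust invariance.

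Other results work with a scalar bound. Karam et al. [9] apply Markov's inequality to a quadratic function of the state to obtain reachable sets, assuming i.i.d. centered noise and zero initial error. That calculation does not directly give invariance, because the initial state may already lie on the boundary of the set. In continuous time, Baranowski [10] combines a pathwise stability estimate with a high-probability bound on the disturbance.

In this paper, we apply Markov's inequality to the noise and never compute a moment of the state. Along every sample path, the matrix inequalities of [1] force the state at time $k$ into the ellipsoid whenever a weighted average of the normalized noise energies is at most one. This average has expectation at most $1-p$, which proves the guarantee. The general invariance theorem of [1] is then unnecessary for controller design. We prove it separately, for conditionally centered noise with bounded second moments, using one orthogonal projection. Theorems 1–4 below imply the theorems with the same numbers in [1], and no result of [1] is assumed.

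Section II recalls the model and the design problem. Section III proves the two invariance theorems, and Section IV deduces the controller guarantee. Section V compares the argument with earlier proofs, and Section VI concludes.

**Notation.** The symbols $\oplus$, $\|\cdot\|_2$, and $\dagger$ denote the Minkowski sum, the Euclidean norm, and the pseudoinverse. Square roots of positive semidefinite matrices are the positive semidefinite ones. All sets are Borel, and relations between random variables hold almost surely.

## II. Gaussian Process State Space Models

### A. Prior Model

Following [1], consider

$$x_{k+1}=g(x_k,u_k)+w_k, \tag{1}$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, and i.i.d. noise $w_k\sim\mathcal N(0,Q)$, where $Q=\mathrm{Diag}(\sigma_1^2,\dots,\sigma_n^2)$. The prior mean of $g$ is $Ax+Bu$, and its components are independent Gaussian processes with kernels $k_1,\dots,k_n$. Write $\hat x_k=(x_k,u_k)$.

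**Assumption 1.** The kernels are stationary. In particular, $\kappa_i\triangleq k_i(\alpha,\alpha)$ does not depend on $\alpha$.

We set $\bar K\triangleq\mathrm{Diag}(\kappa_1,\dots,\kappa_n)$.

### B. Posterior Model

Fix the hyperparameters and $N$ observed transitions, taken at state-input pairs $\alpha_1,\dots,\alpha_N$. For each component $i$, define

$$H_i\triangleq[k_i(\alpha_j,\alpha_l)]_{j,l=1}^N+\sigma_i^2I_N\succ0,\qquad \bar k_i(\alpha)\triangleq[k_i(\alpha_j,\alpha)]_{j=1}^N.$$

Let $\tilde y_i\in\mathbb R^N$ list the $i$th components of the observed successor states minus their prior means. The posterior correction to the mean and the posterior variance are [11]

$$\hat\mu_i(\alpha)=\bar k_i(\alpha)^TH_i^{-1}\tilde y_i,\qquad 
\xi_i(\alpha)=\kappa_i-\bar k_i(\alpha)^TH_i^{-1}\bar k_i(\alpha)\ge0. \tag{2}$$

The system analyzed in [1] is the posterior model

$$x_{k+1}=Ax_k+Bu_k+\hat\mu(\hat x_k)+v_k, \tag{3}$$

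where $v_k$, the sum of the model uncertainty and $w_k$, satisfies

$$\mathbb E[v_k\mid\hat x_k]=0,\qquad 
\mathrm{Cov}[v_k\mid\hat x_k]=\mathrm{Diag}\big(\xi_1(\hat x_k),\dots,\xi_n(\hat x_k)\big)+Q. \tag{4}$$

These are equations (8)–(11) and (52) of [1], and we too take them as the definition of the system. Drawing one sample path of $g$ and keeping it along the trajectory gives a different model [12], for which (4) need not hold and about which we make no claim.

The next bounds, and their proof, are taken from [1].

**Lemma 1.** For all $\alpha$ and all $k\ge0$,

$$\|\hat\mu(\alpha)\|_2^2\le\phi\triangleq\sum_{i=1}^n\kappa_i\,\tilde y_i^TH_i^{-1}\tilde y_i,\qquad 
\mathbb E[v_kv_k^T]\preceq\bar K+Q. \tag{5}$$

*Proof.* By the Cauchy–Schwarz inequality and (2), $\hat\mu_i(\alpha)^2\le(\kappa_i-\xi_i(\alpha))\,\tilde y_i^TH_i^{-1}\tilde y_i$. Since $\xi_i\ge0$, summing over $i$ gives the first bound. The second follows from (4) and $\xi_i\le\kappa_i$. ∎

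### C. Problem Formulation

The constraint sets are

$$X=\{x:\beta_i^Tx\le1,\ i=1,\dots,n_x\},\qquad U=\{u:\zeta_i^Tu\le1,\ i=1,\dots,n_u\}.$$

**Problem 1** ([1]). For the system (3)–(4), find a controller $u_k=Lx_k$ and a set of initial states from which

$$\Pr(x_k\in X,\ u_k\in U)\ge p\qquad\forall k\ge0, \tag{6}$$

with $p$ as large as possible.

The probability in (6) refers to each time step separately.

## III. Probabilistic Positive Invariance

### A. Ellipsoids and Second Moments

**Definition 1.** For $\Sigma\succeq0$, let $\mathcal E(0,\Sigma)\triangleq\{\Sigma^{1/2}s:\|s\|_2\le1\}$.

For $S\succ0$, this gives $\mathcal E(0,S)=\{z:z^TS^{-1}z\le1\}$. We use two standard facts.

**Lemma 2.**

(a) If $\mathbb E[vv^T]\preceq\Sigma$, then $s=(\Sigma^{1/2})^\dagger v$ satisfies $v=\Sigma^{1/2}s$ and $\mathbb E[ss^T]\preceq I$.

(b) If $S\succ0$ and $GG^T\preceq S$, then $(Gs)^TS^{-1}(Gs)\le\|s\|_2^2$ for every $s$.

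*Proof.* (a) If $\Sigma h=0$, then $\mathbb E[(h^Tv)^2]=0$. Hence $v$ lies in the range of $\Sigma$, and $v=\Sigma^{1/2}s$. Moreover, $\mathbb E[ss^T]\preceq(\Sigma^{1/2})^\dagger\Sigma(\Sigma^{1/2})^\dagger$, which is an orthogonal projection.

(b) The hypothesis says that $S^{-1/2}G$ has operator norm at most one. ∎

### B. A Sufficient Condition for General Sets

Consider

$$z_{k+1}=\mathcal A_kz_k+\mathcal B_kd_k+\mathcal C_kv_k,\qquad z_k\in\mathbb R^n. \tag{7}$$

The matrices and $z_0$ are deterministic. Both $d_k$ and $v_k$ may be random and may depend on the state.

**Definition 2** ([4], [5]). A set $Z\subseteq\mathbb R^n$ is *probabilistic positively invariant with probability $p$* for (7) if $z_0\in Z$ implies $\Pr(z_k\in Z)\ge p$ for every $k\ge1$.

The following theorem contains [1, Theorem 1], whose conditional covariance bound implies our second-moment bound. Nothing later in the paper depends on it.

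**Theorem 1.** Let $p\in(0,1)$. Suppose that, for all $k\ge0$,

$$d_k\in D_k,\qquad \mathbb E[v_k\mid z_k]=0,\qquad \mathbb E[v_kv_k^T]\preceq\Sigma_k.$$

Put $V_k\triangleq\mathcal E\big(0,\tfrac n{1-p}\Sigma_k\big)$. If

$$\mathcal A_kZ\oplus\mathcal B_kD_k\oplus\mathcal C_kV_k\subseteq Z\qquad\forall k\ge0, \tag{8}$$

then $Z$ is probabilistic positively invariant with probability $p$.

The idea is that $z_k$ depends on the noise terms in (7) through only $n$ linear combinations. Discarding the rest of the noise leaves, with probability at least $p$, an admissible disturbance sequence with the same endpoint.

*Proof.* Fix $z_0\in Z$ and $k\ge1$. We may assume that the $v_j$ are uncorrelated. Indeed, generate the process anew, drawing $(d_j,v_j)$ at each step from its original conditional law given $z_j$, regardless of the earlier history. By induction, each triple $(z_j,d_j,v_j)$ keeps its law, and now $\mathbb E[v_j\mid z_j,v_0,\dots,v_{j-1}]=0$.

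Write $v_j=\Sigma_j^{1/2}s_j$ as in Lemma 2(a). The $s_j$ are centered and uncorrelated, so the stacked vector $s=(s_0,\dots,s_{k-1})$ satisfies $\mathbb E[ss^T]\preceq I$. Iterating (7) gives

$$z_k=c+Gs, \tag{9}$$

where $c$ is a function of $z_0,d_0,\dots,d_{k-1}$, and $G$ is the deterministic $n$-row matrix with blocks $\mathcal A_{k-1}\cdots\mathcal A_{j+1}\mathcal C_j\Sigma_j^{1/2}$, $j=0,\dots,k-1$. Let $P$ be the orthogonal projection onto the row space of $G$, and put $\tilde s=Ps$. Then

$$G\tilde s=Gs,\qquad \mathbb E\|\tilde s\|_2^2\le\operatorname{tr}P\le n.$$

By Markov's inequality, $\|\tilde s\|_2^2\le n/(1-p)$ with probability at least $p$.

Fix an outcome with this property. Every block $\tilde s_j$ obeys the same bound, so $\tilde v_j\triangleq\Sigma_j^{1/2}\tilde s_j\in V_j$. Run (7) from $z_0$ with the realized values of $d_j$ and with $\tilde v_j$ in place of $v_j$. This trajectory stays in $Z$ by (8), and by (9) it ends at $c+G\tilde s=z_k$. Thus $z_k\in Z$. ∎

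### C. Ellipsoidal Sets from Matrix Inequalities

The next theorem contains [1, Theorem 2] and is the only probabilistic result needed for controller design. The noise may have nonzero mean and arbitrary correlation in time.

**Theorem 2.** Consider (7) with constant matrices $\mathcal A,\mathcal B,\mathcal C$. Suppose that $d_k\in\mathcal E(0,\Sigma_d)$ and $\mathbb E[v_kv_k^T]\preceq\Sigma_v$ for all $k\ge0$. If $p,\eta\in(0,1)$ and $S\succ0$ satisfy

$$\mathcal AS\mathcal A^T\preceq\eta S, \tag{10}$$

$$\frac{2}{(1-\sqrt\eta)^2}\Big(\mathcal B\Sigma_d\mathcal B^T+\frac n{1-p}\,\mathcal C\Sigma_v\mathcal C^T\Big)\preceq S, \tag{11}$$

then $\mathcal E(0,S)$ is probabilistic positively invariant with probability $p$.

*Proof.* Put $r=\sqrt\eta$, $J(z)=z^TS^{-1}z$, and $W=\frac n{1-p}\mathcal C\Sigma_v\mathcal C^T$. Write $d_k=\Sigma_d^{1/2}a_k$ with $\|a_k\|_2\le1$. Lemma 2(a), applied to $\sqrt{n/(1-p)}\,\mathcal Cv_k\in\mathbb R^n$, gives

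$$\mathcal Cv_k=W^{1/2}b_k,\qquad \mathbb E\|b_k\|_2^2\le\tfrac{1-p}{n}\operatorname{tr}I_n=1-p.$$

By (10) and (11), the matrices

$$G_1=\frac1r\,\mathcal AS^{1/2},\qquad G_2=\frac{\sqrt2}{1-r}\begin{bmatrix}\mathcal B\Sigma_d^{1/2}&W^{1/2}\end{bmatrix}$$

satisfy $G_iG_i^T\preceq S$. In terms of them, (7) is the convex combination

$$z_{k+1}=r\,G_1S^{-1/2}z_k+(1-r)\,G_2\frac1{\sqrt2}\begin{bmatrix}a_k\\ b_k\end{bmatrix}.$$

The convexity of $J$ and Lemma 2(b) therefore give

$$J(z_{k+1})\le rJ(z_k)+(1-r)\,\frac{1+\|b_k\|_2^2}{2}. \tag{12}$$

Iterating from $J(z_0)\le1$, we obtain, for $k\ge1$,

$$J(z_k)\le r^k+(1-r^k)\,\frac{1+q_k}{2},\qquad 
q_k\triangleq\sum_{j=0}^{k-1}\frac{(1-r)\,r^{k-1-j}}{1-r^k}\,\|b_j\|_2^2. \tag{13}$$

Hence $q_k\le1$ implies $J(z_k)\le1$. The weights in $q_k$ sum to one, so Markov's inequality yields

$$\Pr\big(z_k\notin\mathcal E(0,S)\big)\le\Pr(q_k>1)\le\mathbb E[q_k]\le1-p.\qquad∎$$

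## IV. Safety Controller Design

We first treat a given controller.

**Theorem 3.** Consider (3)–(4) under Assumption 1, with $u_k=Lx_k$. Suppose that $p,\eta\in(0,1)$ and $S\succ0$ satisfy

$$(A+BL)S(A+BL)^T\preceq\eta S, \tag{14}$$

$$\frac{2}{(1-\sqrt\eta)^2}\Big(\phi I_n+\frac n{1-p}(\bar K+Q)\Big)\preceq S, \tag{15}$$

$$\beta_i^TS\beta_i\le1\ \ (i=1,\dots,n_x),\qquad \zeta_i^TLSL^T\zeta_i\le1\ \ (i=1,\dots,n_u). \tag{16}$$

Then (6) holds for every $x_0\in\mathcal E(0,S)$.

*Proof.* By Lemma 1, Theorem 2 applies with

$$\mathcal A=A+BL,\quad \mathcal B=\mathcal C=I_n,\quad d_k=\hat\mu(\hat x_k),\quad \Sigma_d=\phi I_n,\quad \Sigma_v=\bar K+Q.$$

Thus $\Pr(x_k\in\mathcal E(0,S))\ge p$ for all $k\ge0$. For $x\in\mathcal E(0,S)$ and any vector $h$, the Cauchy–Schwarz inequality gives $h^Tx\le\sqrt{h^TSh}$. Taking $h=\beta_i$ and $h=L^T\zeta_i$, we conclude from (16) that $x\in X$ and $Lx\in U$. ∎

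The main theorem of [1] now follows from the usual substitution $M=LS$ [13].

**Theorem 4.** Consider (3)–(4) under Assumption 1, with $\phi$ as in (5). Let $(p,\eta,S,M)$ be any feasible point, for instance an optimal one, of

$$\begin{aligned}
\max_{p,\eta\in(0,1),\ S\succ0,\ M}\quad & p\\
\text{s.t.}\quad&\begin{bmatrix}S&(AS+BM)^T\\ AS+BM&\eta S\end{bmatrix}\succeq0,\\
&S-\frac{2}{(1-\sqrt\eta)^2}\Big(\phi I_n+\frac n{1-p}(\bar K+Q)\Big)\succeq0,\\
&\beta_i^TS\beta_i\le1,\quad i=1,\dots,n_x,\\
&\begin{bmatrix}S&M^T\zeta_i\\ \zeta_i^TM&1\end{bmatrix}\succeq0,\quad i=1,\dots,n_u.
\end{aligned} \tag{17}$$

Then the controller $u_k=MS^{-1}x_k$ ensures, for every $x_0\in\mathcal E(0,S)$,

$$\Pr(x_k\in X,\ u_k\in U)\ge p\qquad\forall k\ge0.$$

*Proof.* Put $L=MS^{-1}$. The Schur complements of $S$ in the two block matrices are $\eta S-(A+BL)S(A+BL)^T$ and $1-\zeta_i^TLSL^T\zeta_i$. The constraints of (17) are therefore (14)–(16), and Theorem 3 applies. ∎

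## V. Comparison with Earlier Proofs

In [1], Theorem 4 rests on two arguments: a deterministic check that (10)–(11) imply robust invariance, and the passage from robust to probabilistic invariance. Inequality (12) is essentially that deterministic check, in the style of quadratic boundedness [3], with the size of the noise kept as a variable. The whole second argument is replaced by (13) and Markov's inequality. This removes the mean and covariance recursions, the Chebyshev ellipsoids of the state, the Minkowski-sum inclusion, and the induction on sets.

Dropping the covariance recursion also closes a gap. The bound

$$\mathrm{Cov}[z_{k+1}]\preceq\mathcal A_k\mathrm{Cov}[z_k]\mathcal A_k^T+\mathcal C_k\Sigma_k\mathcal C_k^T$$

is derived in [1, (37)] for non-random $d_k$, but the application takes $d_k=\hat\mu(\hat x_k)$, which is random. For state-dependent $d_k$ the bound can fail. Take $z_0=0$, $z_{k+1}=\tanh z_k+v_k$, and i.i.d. $v_k\sim\mathcal N(0,1)$, so that $\mathcal A_k=0$ and $d_k=\tanh z_k$. The bound would give $\mathrm{Cov}[z_2]\le1$, whereas $\mathrm{Cov}[z_2]=1+\mathbb E[\tanh^2v_0]>1$. The proofs above use only the realized values of $d_k$, so the conclusions of [1] hold as stated.

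The ingredients of our proof of Theorem 1 are classical. The resampling step is the device of Derman and Strauch [14]. The vector $Ps$ is the minimum-energy input reaching a given endpoint, and a two-block version of it is used to prove the ellipsoid inclusion in [6, Property 1]. The trace estimate is the one behind the multivariate Chebyshev inequality [15]. The saving comes from projecting once over the whole horizon, so that no set has to be constructed at intermediate times.

## VI. Conclusion

We proved the controller guarantee of [1], for the same posterior model and with the same constants, from a pathwise quadratic inequality and Markov's inequality. For invariant ellipsoids certified by (10)–(11), a second-moment bound on the noise suffices. For general robustly invariant sets and conditionally centered noise, one orthogonal projection gives probabilistic invariance. Both arguments cover bounded disturbances that depend on the state.
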